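# The Privacy Cost of Bounded Memory for Interactive Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Tschantz, Kaynar, and Datta verified a query system that uses each data point in $t$ queries, each with $\epsilon$-differential privacy. Because the system drops data when its memory fills, their leakage bound is $2t\epsilon$ rather than $t\epsilon$. We ask how far any finite-state implementation can improve this bound.

We consider implementations that answer every query and reproduce the truncated geometric mechanism on runs with at most $m$ data points per round. They may use as many states as it takes to store $\alpha tm$ data points, where $1\le\alpha\le2$. For fixed $t$ and $\epsilon$ and growing $m$, we construct statistics for which every such implementation has leakage at least $(c(\alpha)-o(1))\,t\epsilon$, where

$$c(\alpha)=\left(\sqrt{2\alpha}-\sqrt{\alpha-1}\right)^2 .$$

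The bound is unconditional and allows the state to encode the data in any way. Since $c(1)=2$, the doubling is unavoidable in the worst case without extra memory. At $\alpha=2$, we achieve leakage $t\epsilon$ for all statistics. Between these points, we match the lower bound as $m\to\infty$ and $\epsilon\to0$. The restriction to small $\epsilon$ is necessary, already for $t=1$.

## 1 Introduction

**Privacy and Bounded Memory.** A system that collects data over time must do something when more arrives than it can hold. Its reaction depends on the data and so affects privacy. Tschantz, Kaynar, and Datta [TKD11] met this issue while verifying a system modeled on PINQ [McS09]. Their system keeps the first $m$ data points of each round and uses them in $t$ queries. One additional point can both enter the stored data and displace another point. They therefore prove a leakage bound of $2t\epsilon$, where unbounded memory would give $t\epsilon$.

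**Other Implementations.** That analysis covers one overflow policy. Another implementation could sample, keep hashes or error-correcting sketches, or reallocate memory after seeing a query. On overflowing runs it could also replace the sanitization function by any other estimator. To decide whether bounded memory itself causes the doubling, we need a lower bound against all of these.

**Contributions.** We study systems that answer every query and that behave exactly like the truncated geometric mechanism as long as no round exceeds $m$ points. Section 3 gives the model. Let $\alpha$ be the ratio of the available memory to that of the original program. We prove the following for every fixed $t$.

- For $1\le\alpha<2$, fixed $\epsilon$, and growing $m$, some statistics force leakage $(c(\alpha)-o(1))t\epsilon$ (Theorem 1). The data points have only $O(\log m)$ bits. In particular, the bound of [TKD11] is asymptotically optimal in the worst case among all such systems of the same size.
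- At $\alpha=2$, leakage $t\epsilon$ is achievable for all statistics and all $m$ and $\epsilon$ (Theorem 2). By Theorem 1, no smaller constant $\alpha$ has this property.
- For $1<\alpha<2$, leakage $(c(\alpha)+o(1))t\epsilon$ is achievable for all statistics as $m\to\infty$ and $\epsilon\to0$ (Theorem 3).

Thus, for small $\epsilon$ and large $m$, the worst-case cost of bounded memory is the factor $c(\alpha)$:

| Memory factor $\alpha$ | 1 | 1.01 | 1.1 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| Leakage factor $c(\alpha)$ | 2 | 1.746 | 1.362 | 1.169 | 1.051 | 1 |

The lower bound uses specially constructed statistics. It makes no claim about particular ones such as COUNT and SUM.

Section 4 presents the lower bound and Section 5 the implementations. Sections 6 and 7 discuss related and future work. The longer proofs are in the appendices.

## 2 Background and Motivation

### 2.1 The Truncated Geometric Mechanism

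Let $D$ be a finite nonempty set of data points. A *statistic* is a function $f$ from finite multisets over $D$ to $\{-M,\dots,M\}$. It comes with an integer *sensitivity bound* $d\ge1$ such that adding one point changes $f$ by at most $d$.

The truncated geometric mechanism [GRS09] with center $z\in\{-M,\dots,M\}$ returns $y\in\{-M,\dots,M\}$ with probability

$$\Gamma(z,y)=\gamma_y\,e^{-\epsilon|y-z|/d}.$$

Here $\gamma_y=1/(1+e^{-\epsilon/d})$ if $|y|=M$, and $\gamma_y=(1-e^{-\epsilon/d})/(1+e^{-\epsilon/d})$ otherwise. Note that $\gamma_y\le1$ and that $\gamma_y$ does not depend on $z$. Using the center $f(B)$ on the data set $B$ gives $\epsilon$-differential privacy.

### 2.2 Motivating Example System

An input sequence interleaves data points and queries. *Slot* $j$ is the multiset of points that arrive after query $j-1$ and before query $j$. Slots with $j\le0$ are empty. *Round* $j$ consists of slot $j$ and query $j$.

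A *specification* consists of $D$ and a finite set of queries, each naming a statistic. The *ideal system* answers query $j$ by applying the mechanism, with fresh noise, to the named statistic of the union of slots $j-t+1,\dots,j$. It needs unbounded memory in general.

The program of [TKD11] does the same but keeps only the first $m$ points of each slot. Inserting an input point causes at most one insertion and one deletion in the stored data. This gives the bound $2t\epsilon$ [TKD11, Theorem 3].

## 3 Modeling Bounded Memory

### 3.1 Systems

**Definition 1 (System).** A *system* has a finite set of states and an initial distribution. On a data point, it moves to a random state. On a query, it produces a random response in the query's range and moves to a random state. The distribution of each step depends only on the current state and input.

Consider a finite automaton of [TKD11] that, with probability one, absorbs each data point silently, answers each query once, and then accepts further input. Restricting it to its input-accepting states gives a system. Working memory used within a step is therefore free. We exclude automata that may stop responding.

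**Definition 2 (Leakage).** A system has *leakage at most* $\lambda$ if inserting one data point anywhere in an input sequence changes the probability of each response sequence by a factor between $e^{-\lambda}$ and $e^{\lambda}$.

For systems, this is the $\lambda$-differential noninterference of [TKD11].

**Definition 3 (Faithfulness and Capacity).** An input sequence is *$m$-light* if every slot has at most $m$ points. A system is *$m$-faithful* if its response distribution equals that of the ideal system on every $m$-light input. It has *capacity* $v$ if it has at most $(|D|+1)^{tv}$ states.

The example program is $m$-faithful. It has capacity $m$ once we order its slots by age and discard dead variables. Faithfulness asks for no accuracy on inputs that are not light.

### 3.2 The Trade-off Function

The two parts of the following lemma explain why the same function appears in both the lower and the upper bound. Appendix A has the proof.

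**Lemma 1.** *The function $c$ is continuous and decreases strictly from $2$ to $1$ on $[1,2]$. For $1<\alpha<2$:*

*(a) there is $\nu\in(\alpha,2)$ such that $c(\alpha)=\dfrac{1-\alpha(2-\nu)/\nu}{\nu-1}$;*

*(b) $(c(\alpha)-p)(\alpha/p-1)\ge1-p$ for all $p\in(0,1]$.*

## 4 A Lower Bound for All Systems

**Theorem 1 (Lower Bound).** *Fix $t\ge1$, $\alpha\in[1,2)$, and $\eta>0$. For all sufficiently large $m$, there is a specification with $|D|\le m^{O(1)}$ and all sensitivity bounds equal to $1$ with the following property. For every $\epsilon\ge(\ln m)^2/m$, every $m$-faithful system of capacity $\alpha m$ has leakage at least $(c(\alpha)-\eta)t\epsilon$.*

We construct two distributions over overflowing inputs, called *worlds*. In one world, deleting a hidden set of points gives a light input on which the statistics are large. In the other, it gives a light input on which they are small. A system with low leakage must respond nearly as it would on the light input, and so must tell the worlds apart. However, the identity of the world is secret-shared among the points, and the system cannot remember enough shares.

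### 4.1 The Construction

By continuity of $c$, we may assume $\alpha>1$, since a system of capacity $m$ also has every larger capacity. Take $\nu$ from Lemma 1(a). Fix a small $\delta>0$ with $(1+\delta)\alpha<\nu$ and a large number of rounds $T\ge t$. Let $\ell=t+2T+3$, and fix an integer $L$ with

$$(L-\ell)(1+\delta)\ge L+3. \tag{1}$$

These are all constants as $m$ grows. Set

$$n=2\lceil\nu m/2\rceil,\qquad k=n-m,\qquad \theta=1-2k/n,\qquad K=\lceil(1+\delta)\alpha tm\rceil .$$

Let $q$ be a prime with $Tn<q\le2Tn$. For large $m$ we have $0<k<n/2$ and $K<tn<q$.

**Data Points.** Each of the $T$ slots has $n$ *positions*, half labeled $+$ and half labeled $-$. Let $P=P^+\cup P^-$ be the set of all positions, viewed as distinct elements of $\mathbb F_q$. Let $W_j$ be the set of positions in slots $j-t+1,\dots,j$. A data point is a position with a *payload*, so that $D=P\times\mathbb F_q^L$. Hence $|D|+1\le q^{L+1}$.

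**Queries.** A query consists of a round $j\le T$, an integer $u\in\{0,\dots,K\}$, and an affine map $g_i:\mathbb F_q^L\to\mathbb F_q$ for each $i\in W_j$. The specification contains all such queries. Let

$$r^+(u)=\lceil\theta u+\delta m\rceil,\qquad r^-(u)=\lceil\theta(K-u)+\delta m\rceil .$$

A point $(i,x)$ *agrees* with a polynomial $\varphi$ over $\mathbb F_q$ if $g_i(x)=\varphi(i)$. For a sign $s$ and a multiset $B$, consider the points of $B$ with positions in $W_j\cap P^s$. Let $\mathrm{score}^s(B)$ be the maximum, over $\varphi$ of degree less than $r^s(u)$, of the number of these points that agree minus the number that do not.

The query's statistic is $\mathrm{score}^+(B)-\mathrm{score}^-(B)$, clipped to $[-tm,tm]$. A new point changes at most one score, by at most $1$, so the sensitivity bound is $1$.

**Worlds.** Given $u_1,\dots,u_T$, *world* $s\in\{+,-\}$ is generated by the following independent choices.

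1. Draw a uniform payload $x_i$ for each position. Slot $j$ consists of its $n$ points $(i,x_i)$ in a fixed order.
2. In each slot, draw a uniform $k$-subset of the positions labeled $s$. Let $Y$ be the union of these subsets and let $Z=P^s\setminus Y$.
3. For each round $j$, draw a uniform polynomial $\varphi_j$ of degree less than $r^s(u_j)$. Set $w^j_i=\varphi_j(i)$ for $i\in W_j\cap Z$, and draw $w_i^j$ uniformly from $\mathbb F_q$ for $i\in W_j\setminus Z$.
4. For each $j$ and $i\in W_j$, draw $h_i^j$ uniformly from $\mathbb F_q^L$. Query $j$ has parameters $j$, $u_j$, and
$$g_i^j(x)=\langle h_i^j,\,x-x_i\rangle+w_i^j .$$

The input does not depend on the system's coins. Deleting the $kT$ points with positions in $Y$ makes it $m$-light.

### 4.2 Separation and Overlap

Let $f_j$ be the value of the $j$th statistic on this light input. Define

$$o_j=r^+(u_j)-r^-(u_j),\qquad G=tm-\theta K-4\delta m-2 .$$

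**Lemma 2 (Separation).** *For all $u_1,\dots,u_T$, in world $s$, with probability $1-e^{-\Omega(m)}$ we have $s\,(f_j-o_j)\ge G$ for all $j\in\{t,\dots,T\}$.*

Write $\Pr_s$ for probability when the system runs on the full input of world $s$, and $y=(y_1,\dots,y_T)$ for its responses.

**Lemma 3 (Overlap).** *For large $m$ and every system of capacity $\alpha m$, there are $u_1,\dots,u_T$ such that every set $E$ of response sequences satisfies*

$$\Pr\nolimits_+[y\in E]+\Pr\nolimits_-[y\notin E]\ge \tfrac12q^{-T}.$$

Appendix B proves both lemmas. For the second, we show that the system effectively knows at most $K$ points at each query. The number $u_j$ guesses how many of them lie in $P^+$. When the guesses are right, the known points almost certainly include too few positions of $Z$ to reveal the polynomial. The set $Y$ then also stays hidden, so earlier queries do not help the system decide what to forget. The guesses may be right with only inverse polynomial probability, but privacy forces an even smaller probability of error.

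*Proof of Theorem 1.* Let the system have leakage at most $\lambda$, and suppose that

$$\lambda kT\le\epsilon\big((T-t+1)G-\delta m\big). \tag{2}$$

Take the $u_j$ from Lemma 3 and put $S(y)=\sum_{j=t}^T(y_j-o_j)$. Fix an input of world $s$ that satisfies the conclusion of Lemma 2. If $s\,S(y)\le0$, then $\sum_j|y_j-f_j|\ge(T-t+1)G$. By faithfulness, such a $y$ has probability at most $e^{-\epsilon(T-t+1)G}$ on the light input. Reinserting the $kT$ points multiplies this by at most $e^{\lambda kT}$. By (2), the result is at most $e^{-\epsilon\delta m}$. Therefore

$$\Pr\nolimits_s[s\,S(y)\le0]\le(2tm+1)^Te^{-\delta(\ln m)^2}+e^{-\Omega(m)}=m^{-\omega(1)} .$$

For large $m$ this contradicts Lemma 3 with $E=\{y:S(y)\le0\}$. So (2) fails, and $\lambda/\epsilon>((T-t+1)G-\delta m)/(kT)$. As $m\to\infty$, the right side tends to

$$\frac{(T-t+1)\big(t-(1+\delta)\alpha t(2-\nu)/\nu-4\delta\big)-\delta}{(\nu-1)T}.$$

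By Lemma 1(a), this exceeds $(c(\alpha)-\eta)t$ when $\delta$ is small enough and $T$ is large enough. ∎

## 5 Matching Implementations

### 5.1 Twice the Memory

With room for $2m$ points per slot, a system can gradually remove a slot's influence before it has to drop anything.

**Theorem 2.** *For every specification and all $t$, $m$, and $\epsilon$, there is an $m$-faithful system of capacity $2m$ with leakage at most $t\epsilon$.*

*Proof.* Fix a statistic $f$ with sensitivity bound $d$. For a tuple $\vec B=(B_1,\dots,B_t)$ of slots, let $\vec B^{-j}$ be the tuple with $B_j$ emptied, and let $b_j=d\max(0,2m-|B_j|)$. Define $F_0(\vec B)=f(B_1\uplus\dots\uplus B_t)$ and

$$F_j(\vec B)=\mathrm{median}\big\{F_{j-1}(\vec B),\ F_{j-1}(\vec B^{-j})-b_j,\ F_{j-1}(\vec B^{-j})+b_j\big\}.$$

An insertion changes only one of $\vec B^{-j}$ and $b_j$. By induction, it changes each of the three terms by at most $d$, and hence also their median. The median is an integer between $F_{j-1}(\vec B)$ and $F_{j-1}(\vec B^{-j})$, so it is a valid center. Answering with center $F_t$ thus has leakage at most $t\epsilon$.

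If $|B_j|\le m$, then $|F_{j-1}(\vec B)-F_{j-1}(\vec B^{-j})|\le dm\le b_j$, so $F_j(\vec B)=F_{j-1}(\vec B)$. This proves faithfulness.

If $|B_j|\ge2m$, then $F_j(\vec B)=F_j(\vec B^{-j})$, and the recursion passes this identity on to $F_{j+1},\dots,F_t$. So $F_t$ can be computed from the first $2m$ points of each slot. ∎

### 5.2 Intermediate Memory

**Theorem 3 (Upper Bound).** *Fix $t\ge1$, $\alpha\in(1,2)$, and $\eta>0$. There are $\epsilon_0>0$ and $m_0$ such that, for all $0<\epsilon\le\epsilon_0$ and $m\ge m_0$, every specification has an $m$-faithful system of capacity $\alpha m$ with leakage at most $(c(\alpha)+\eta)t\epsilon$.*

The system keeps nested random samples of each slot at several rates $p$. It confines the center to an interval around the statistic of each sample. The interval for rate $p$ shrinks by about $c(\alpha)-p$ per arrival. It closes just before the next larger sample stops fitting in memory, and that sample is then no longer needed.

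An extra point enters the rate-$p$ sample with probability $p$. So the ends of each interval move by at most about $p+(c(\alpha)-p)=c(\alpha)$ in expectation. Lemma 1(b) shows that the intervals are wide enough to have no effect on light inputs. Appendix C gives the construction and proof.

### 5.3 The Resulting Trade-off

Let $\Lambda_t(\epsilon,m,v)$ be the supremum, over specifications, of the infimum leakage of $m$-faithful systems of capacity $v$. Always $\Lambda_t\ge t\epsilon$. To see this, ask for the statistic $\min(|B|,1)$ a total of $t$ times, with and without one preceding data point. Combining this with Section 2.2 and Theorems 1–3 gives the following.

**Corollary 1.** *For all $t$ and $\epsilon>0$,*

$$\lim_{m\to\infty}\Lambda_t(\epsilon,m,m)=2t\epsilon\qquad\text{and}\qquad\Lambda_t(\epsilon,m,2m)=t\epsilon\ \text{ for all } m\ge1 .$$

*For all $t$ and $\alpha\in[1,2]$,*

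$$\lim_{\epsilon\to0}\liminf_{m\to\infty}\frac{\Lambda_t(\epsilon,m,\alpha m)}{t\epsilon}=\lim_{\epsilon\to0}\limsup_{m\to\infty}\frac{\Lambda_t(\epsilon,m,\alpha m)}{t\epsilon}=c(\alpha).$$

Theorem 3 cannot be extended to all $\epsilon$. Appendix D proves the following.

**Proposition 1 (Large $\epsilon$).** *For $1<\alpha<2$ and $\epsilon>0$, we have $\liminf_{m\to\infty}\Lambda_1(\epsilon,m,\alpha m)\ge(2/\alpha)\epsilon-3$. Moreover, $2/\alpha>c(\alpha)$.*

## 6 Related Work

**Privacy on Finite Machines.** The closest work is [TKD11], which supplies the privacy definition, the example system, and the observation that dropping data doubles the leakage bound. It proves no lower bound for other implementations. Ebadi, Antignac, and Sands study sampling and partitioning operations in systems such as PINQ [EAS16]. Balcer and Vadhan design private histogram algorithms for finite computers [BV18]. Casacuberta et al. show how finite arithmetic inflates the sensitivity of sums and how to repair it [CSVW22]. These works concern particular operations or tasks and do not bound leakage in terms of the number of states.

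**Space Lower Bounds.** Dinur, Stemmer, Woodruff, and Zhou separate private from non-private space under cryptographic assumptions [DSWZ23]. Epasto, Lyu, and Manurangsi obtain unconditional separations for user-level privacy, for natural problems such as counting distinct elements [ELM26]. Their gaps in space are much larger than ours and hold for approximate privacy. They bound the order of growth of space at a fixed privacy level. We instead determine how the best pure privacy parameter varies with space, including the leading constants of both. We know of no earlier result that decides whether the factor of two in [TKD11] is necessary.

**Extension Theorems.** A faithful system extends a mechanism from light inputs to all inputs. Lipschitz extension is an established privacy tool [BBDS13, KNRS13], and Theorem 2 is an elementary instance of it. Borgs, Chayes, Smith, and Zadik extend any private mechanism at a factor of two in privacy [BCSZ18]. Our factor has a different cause. The ideal system is already an extension with no loss, and only the memory bound rules it out.

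**Proof Techniques.** Lemma 4 is a weighted form of the density-restoring partition of Göös, Pitassi, and Watson [GPW17], which builds on [GLM+16]. Coretti et al. use such decompositions to replace bounded advice by a set of known coordinates [CDGS18]. Lemma 5 is a blockwise leftover hash lemma [ILL89]. The planted polynomial is Shamir's secret sharing [Sha79], with shares hidden among random values as in the fuzzy vault [JS06]. Our use of group privacy follows packing arguments [HT10]. Theorem 3 uses samples of decreasing rate [GM98] and the calculation behind amplification by subsampling (see [BBG18]). The new parts are the hard statistics, the multi-round overlap argument, and the shrinking intervals that meet the resulting bound.

## 7 Future Work

The exact leakage for fixed $\epsilon$ and $1<\alpha<2$ remains open. Our implementations use the form of the geometric mechanism, and we do not know whether $c(\alpha)$ is achievable for arbitrary sanitization functions. The statistics of Theorem 1 have short descriptions, but we do not claim that they are computable in polynomial time. It would be useful to know the trade-off for statistics that are. Finally, our lower bound applies group privacy to linearly many points, so approximate privacy needs a different argument.

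## Appendix A: Preliminaries

We use two inequalities of Hoeffding [Hoe63].

- A binomial or hypergeometric variable with at most $N$ draws exceeds its mean by $x>0$ or more with probability at most $e^{-2x^2/N}$.
- If $V\in[0,b]$, then $\ln\mathbb E\,e^{sV}\le s\,\mathbb EV+s^2b^2/8$.

**Proof of Lemma 1.** Put $a=\sqrt{2\alpha}$ and $b=\sqrt{\alpha-1}$. For $1<\alpha<2$ we have $a>2b>0$. The derivative of $a-b$ is $1/a-1/(2b)<0$, which gives monotonicity.

For (a), the expression in the lemma equals

$$\frac{a^2}{\nu}-\frac{b^2}{\nu-1}=1+\frac{(2-\nu)(\nu-\alpha)}{\nu(\nu-1)} .$$

At $\nu=a/(a-b)\in(1,2)$, the left side is $(a-b)^2=c(\alpha)$. Since $c(\alpha)>1$, the right side shows that $\nu>\alpha$.

For (b), we have $c(\alpha)+\alpha+1=2a(a-b)$. Expanding then gives

$$(c(\alpha)-p)(\alpha-p)-p(1-p)=2\big(p-a(a-b)/2\big)^2\ge0 .$$

Divide by $p$. ∎

## Appendix B: Proofs for the Lower Bound

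### B.1 Two Helpful Lemmas

Let $\mathcal X=\mathbb F_q^L$ and let $J$ be a finite set. A random $x\in\mathcal X^J$ is *dense* if $\Pr[x_U=a]\le q^{-\ell|U|}$ for all $U\subseteq J$ and all $a$.

**Lemma 4.** *Let $\mu$ be a nonnegative measure on $\mathcal X^J$ with $\mu\{x:x_I=a\}\le q^{-L|I|}$ for all $I\subseteq J$ and all $a$. The support of $\mu$ can be partitioned into pieces, each with a label $I\subseteq J$, such that:*

1. *conditioned on a piece, $x_I$ is constant and $x_{J\setminus I}$ is dense;*
2. *the pieces with $|I|>K$ have total measure at most $q^{-(L-\ell)K}$.*

*Proof.* Let $X$ be the part of the support not yet assigned. While $X$ is nonempty, take a maximal $I$ for which some $a$ satisfies

$$\mu\{x\in X:x_I=a\}\ge q^{-\ell|I|}\mu(X).$$

The empty set qualifies, so $I$ exists. Remove $\{x\in X:x_I=a\}$ as a piece with label $I$. If density failed on a set $U\subseteq J\setminus I$, then $I\cup U$ would contradict maximality.

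The first time that $|I|>K$, we have $\mu(X)\le q^{\ell|I|}q^{-L|I|}\le q^{-(L-\ell)K}$. This $X$ contains every piece whose label has more than $K$ elements. ∎

**Lemma 5.** *Let $x\in\mathcal X^J$ be dense, with $|J|\le q$. Let $h_i:\mathcal X\to\mathbb F_q^t$, for $i\in J$, be uniform linear maps, independent of each other and of $x$. Then $(h,(h_i(x_i))_{i\in J})$ is within total variation distance $q^{-T-1}$ of $h$ paired with an independent uniform vector.*

*Proof.* For fixed $h$, let $\kappa_h$ be the collision probability of $(h_i(x_i))_i$. By the Cauchy–Schwarz and Jensen inequalities, the distance is at most $\frac12(q^{t|J|}\,\mathbb E\kappa_h-1)^{1/2}$.

Let $x'$ be an independent copy of $x$. Given $x$ and $x'$, the coordinates with $x_i\ne x_i'$ collide independently, each with probability $q^{-t}$. So

$$q^{t|J|}\,\mathbb E\kappa_h=\mathbb E\,q^{t|\{i\,:\,x_i=x_i'\}|}\le\sum_{U\subseteq J}q^{t|U|}\Pr[x_U=x'_U]\le(1+q^{t-\ell})^{|J|}\le1+2q^{-2T-2},$$

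where the last step uses $\ell=t+2T+3$. ∎

### B.2 Proof of Lemma 2

Fix $j\ge t$ and write $r^\pm=r^\pm(u_j)$. The light input has $tm$ points in $W_j$, so clipping has no effect. Note that $g_i^j(x_i)=w_i^j$.

All $t(n/2-k)$ remaining points labeled $s$ agree with $\varphi_j$. Hence $\mathrm{score}^s=t(n/2-k)$.

The $tn/2$ values $w_i^j$ at positions labeled $-s$ are independent and uniform. Put $r=r^{-s}$. The probability that some polynomial of degree less than $r$ matches at least $r+\delta m$ of them is at most $q^r\,2^{tn}\,q^{-r-\delta m}=e^{-\Omega(m)}$. Outside this event, $\mathrm{score}^{-s}\le2r^{-s}+2\delta m-tn/2$, and so $s f_j\ge tm-2r^{-s}-2\delta m$. Subtracting $s\,o_j=r^s-r^{-s}$ gives

$$s(f_j-o_j)\ge tm-r^+-r^--2\delta m\ge G .$$

A union bound over $j$ completes the proof. ∎

### B.3 Proof of Lemma 3

**The Idle Process.** We first define a process that involves neither $s$ nor $Y$, choosing $u_1,\dots,u_T$ along the way. It runs the system on uniform payloads, and all maps in its queries are independent uniform affine maps. For bookkeeping, each position is *live* on arrival and may later be *erased*. The process may also *abort*.

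After slot $j$ arrives and before query $j$, the process performs an *inspection*. Let the *situation* $\sigma$ consist of the system's state, the earlier responses, and the set $J$ of live positions in $W_j$. Define

$$\mu_\sigma(a)=\Pr[\text{no earlier abort, the situation is }\sigma,\ x_J=a].$$

Since the payloads are uniform, Lemma 4 applies to $\mu_\sigma$. Let $I$ be the label of the piece containing $x_J$. The inspection erases $J\setminus I$, and aborts unless

$$|I\cap P^+|\le u_j\quad\text{and}\quad|I\cap P^-|\le K-u_j. \tag{3}$$

The label $I$ does not depend on $u_j,\dots,u_T$. For large $m$, the number of situations is at most

$$(|D|+1)^{\alpha tm}(2tm+1)^T2^{tn}\le q^{(L+2)\alpha tm}.$$

By Lemma 4 and (1), the probability of reaching the inspection and finding $|I|>K$ is at most $q^{-\alpha tm}\le q^{-m}$.

Every $I$ with $|I|\le K$ satisfies (3) for at least one of the $K+1\le q$ values of $u_j$. We choose the value that maximizes the probability $\beta_j$ of no abort through round $j$. Then $\beta_j\ge\beta_{j-1}/q-q^{-m}$ with $\beta_0=1$, so

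$$\beta_T\ge q^{-T}-Tq^{-m}. \tag{4}$$

**The Hybrids.** For $0\le j\le T$, experiment $H_j^s$ runs the first $j$ rounds of the idle process and performs no further inspections. In later rounds, it generates the maps for live positions as in world $s$ and uses independent uniform maps for erased positions. It draws $Y$, the words $w$, and the vectors $h$ independently of the first $j$ rounds.

Thus $H_0^s$ is world $s$, and $H_T^s$ is the idle process. Let $\pi_j^s(E)$ be the probability that $H_j^s$ does not abort and has responses in $E$. We claim that

$$\pi_{j-1}^s(E)\ge\pi_j^s(E)-q^{-T-1}-e^{-\Omega(m)}. \tag{5}$$

Both experiments follow the idle process until slot $j$ has arrived, so $\sigma$ and $I$ are defined in both. We turn $H_{j-1}^s$ into $H_j^s$ in three steps.

*Step 1: erase $J\setminus I$.* Condition on no earlier abort, on $\sigma$, and on the piece. The current state, the earlier responses, and $x_I$ are now fixed, and $x_{J\setminus I}$ is dense. All randomness used from here on is independent of $x_J$.

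The rest of the run depends on $x_{J\setminus I}$ only through the products $\langle h_i^{j'},x_i\rangle$ for $i\in J\setminus I$ and $j\le j'<j+t$. There are at most $t$ such products for each $i$. By Lemma 5, replacing them with independent uniform values costs at most $q^{-T-1}$ in total variation. The corresponding maps $g_i^{j'}$ then become independent and uniform, exactly as if $J\setminus I$ were erased. We now remove the conditioning.

*Step 2: abort if (3) fails.* This can only lower the probability in question.

*Step 3: make query $j$ uniform.* The only remaining difference from $H_j^s$ is that the values $g_i^j(x_i)$ for $i\in I$ are $w_i^j$ rather than independent and uniform. The word $w^j$ is used nowhere else. A uniform polynomial of degree less than $r$ takes independent uniform values at any $r$ or fewer distinct points. So, given $Y$ and the past, the experiments have the same distribution whenever $|I\cap Z|\le r^s(u_j)$.

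The set $Y$ is independent of the past, and in particular of $I$. For fixed $I$ satisfying (3),

$$\mathbb E\,|I\cap Z|=\theta\,|I\cap P^s|\le r^s(u_j)-\delta m .$$

The variable $|I\cap Z|$ is a sum of at most $t$ hypergeometric variables, one for each slot. It therefore exceeds $r^s(u_j)$ with probability at most $t\exp(-2\delta^2m^2/(t^2n))=e^{-\Omega(m)}$. This proves (5).

**Conclusion.** Sum (5) over $j$, using $E$ in world $+$ and its complement $E^c$ in world $-$. Since $\pi_T^+(E)+\pi_T^-(E^c)=\beta_T$, we get

$$\Pr\nolimits_+[y\in E]+\Pr\nolimits_-[y\notin E]\ge\beta_T-2Tq^{-T-1}-e^{-\Omega(m)} .$$

As $q=\Theta(m)$, (4) shows that this is at least $\frac12q^{-T}$ for large $m$. ∎

## Appendix C: Proof of Theorem 3

Constants hidden by asymptotic notation depend only on $t$, $\alpha$, and $\eta$.

### C.1 Parameters

Choose $\alpha'\in(1,\alpha)$ and $c'$ with $c(\alpha')<c'<\min(2,c(\alpha)+\eta)$. Choose an integer $N$ such that $\delta=1/N$ satisfies

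$$3\delta\le(c'-c(\alpha'))(\alpha'-1),\qquad\alpha'+2\delta\le\alpha .$$

Define rates $p_i=1-i\delta$ for $0\le i\le N$. For $1\le i\le N$, define deadlines and radii

$$n_i=\alpha'm/p_{i-1},\qquad\rho_i(n)=(c'-p_i)(n_i-n).$$

The deadlines increase from $n_1=\alpha'm$ to $n_N=\alpha'Nm$. Lemma 1(b), applied with $\alpha'$ and $p_{i-1}$, gives

$$\rho_i(m)/m\ \ge\ 1-p_{i-1}+(c'-c(\alpha'))(\alpha'-1)\ \ge\ 1-p_i+2\delta. \tag{6}$$

We extend the mechanism to real centers in $[-M,M]$ by unbiased random rounding to an adjacent integer. This interpolates $\Gamma(z,y)$ linearly in $z$. Put $\epsilon'=e^\epsilon-1$. Then $\ln\Gamma(z,y)$ is Lipschitz in $z$ with constant $e^{\epsilon/d}-1\le\epsilon'/d$.

From now on we measure each statistic and center in units of its $d$. Statistics then have sensitivity at most $1$, and moving a center by $x$ changes each response probability by a factor of at most $e^{\epsilon'|x|}$.

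### C.2 Combining the Samples

Let $\chi(x)=\min(1,\max(0,x/(\delta m)))$, and define the smooth clamp

$$\mathrm{cl}(x,\rho)=\int_0^x\chi(\rho-|s|)\,ds .$$

It lies between $0$ and $x$ and has absolute value at most $\max(\rho,0)$. It equals $x$ when $|x|\le\rho-\delta m$. Its partial derivatives are

$$\partial_x\mathrm{cl}=\chi(\rho-|x|),\qquad\partial_\rho\mathrm{cl}=\mathrm{sgn}(x)\big(\chi(\rho)-\chi(\rho-|x|)\big).$$

Both are $O(1/m)$-Lipschitz, and $|\partial_\rho\mathrm{cl}|\le1-\partial_x\mathrm{cl}$.

For real $n\ge0$, define $\Psi(n;z_0,\dots,z_N)=\psi_N$, where

$$\psi_0=z_0,\qquad\psi_i=z_i+\mathrm{cl}(\psi_{i-1}-z_i,\ \rho_i(n)).$$

**Lemma 6.**

*(a) $\Psi$ lies between the least and greatest $z_i$, and its gradient is $O(1/m)$-Lipschitz. The derivatives $\omega_i=\partial\Psi/\partial z_i$ are nonnegative and sum to $1$. Moreover, $|\partial\Psi/\partial n|\le\sum_i\omega_i(c'-p_i)$.*

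*(b) If $n\ge n_i$, then $\Psi$ does not depend on $z_0,\dots,z_{i-1}$. If $n\ge n_N$, then $\Psi=z_N$. Always $|\Psi-z_N|\le2n_N$.*

*(c) If $n\le m$ and $|z_0-z_i|\le(1-p_i+\delta)m$ for all $i$, then $\Psi=z_0$.*

*Proof.* For (a), note that $\psi_i$ lies between $\psi_{i-1}$ and $z_i$. Let $a\in[0,1]$ be the value of $\partial_x\mathrm{cl}$ at step $i$. The derivatives of $\psi_i$ with respect to $\psi_{i-1}$ and $z_i$ are $a$ and $1-a$. Its dependence on $n$ through $\rho_i$ has derivative at most $(1-a)(c'-p_i)$ in absolute value. The claims about the derivatives follow by induction on $i$. The gradient is $O(1/m)$-Lipschitz because $\Psi$ composes a constant number of maps with bounded, $O(1/m)$-Lipschitz gradients.

For (b), $n\ge n_i$ gives $\rho_i(n)\le0$ and so $\psi_i=z_i$. Also $\rho_N(n)\le2n_N$. For (c), inequality (6) gives $\psi_i=z_0$ by induction. ∎

A *summary* of a slot is a tuple $(n;C_0,\dots,C_N)$ consisting of a count and $N+1$ multisets. Given a statistic $f$ and summaries $(n^j;C^j_0,\dots,C^j_N)$ for $j=1,\dots,t$, form the array

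$$z_{\vec\imath}=f(C^1_{i_1}\uplus\dots\uplus C^t_{i_t}),\qquad\vec\imath\in\{0,\dots,N\}^t .$$

Eliminate the index $i_1$ by applying $\Psi(n^1;\cdot)$ along it. Then eliminate $i_2$ with $\Psi(n^2;\cdot)$, and so on. Call the resulting number $F$. By Lemma 6(a), it is a valid center.

As a function of the array and the counts, $F$ has an $O(1/m)$-Lipschitz gradient. The weights $\omega_{\vec\imath}=\partial F/\partial z_{\vec\imath}$ are nonnegative and sum to $1$, and

$$|\partial F/\partial n^j|\le\sum_{\vec\imath}\omega_{\vec\imath}\,(c'-p_{i_j}). \tag{7}$$

To see (7), view the computation as a tree whose leaves are the array entries. The derivative of $F$ with respect to a node is the total weight of the leaves below it. Apply Lemma 6(a) at each node that eliminates $i_j$, and sum using the chain rule.

Each elimination is nonexpansive in the maximum norm. This has two consequences. First, when $i_j$ is eliminated, arguments $i$ and $i'$ of $\Psi$ differ by at most the size of the symmetric difference of $C_i^j$ and $C_{i'}^j$. Second, later eliminations do not enlarge a change in the results of this one.

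### C.3 The System

Each arriving point receives an independent uniform *mark* in $\{1,\dots,N\}$. For a slot $B$ with $n$ points, let $C_i$ consist of the points with marks greater than $i$. Each point belongs to $C_i$ with probability $p_i$. In particular, $C_0=B$ and $C_N=\emptyset$. Call $(n;C_0,\dots,C_N)$ the *sampled summary*.

Let $i(n)$ be the number of deadlines that are at most $n$. For each of the last $t$ slots, the system stores $C_{i(n)}$ with its marks, together with the count capped at $\lceil n_N\rceil$. It can maintain this information online because $i(n)$ never decreases. If the stored multiset would ever exceed $(\alpha'+\delta)m$ points, the slot *fails* and stores nothing from then on.

The system answers a query with center $F$, using for each slot:

1. the summary $(n;B,\dots,B)$ if $n\le m$;
2. the *void summary* $(0;\emptyset,\dots,\emptyset)$ if the slot has failed;
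3. the sampled summary otherwise.

In the first case, $i(n)=0$, so all of $B$ is stored and the slot has not failed. In the third case, Lemma 6(b) shows that the stored information suffices to compute $F$.

**Faithfulness.** On a light input, every array entry equals the true statistic, and hence so does $F$.

**Capacity.** List a slot's stored points in order of their marks. The marks, the count, and the failure flag can then be recorded in $m^{O(1)}\le2^{\delta m}$ ways for large $m$. So each slot needs at most $(|D|+1)^{(\alpha'+2\delta)m}\le(|D|+1)^{\alpha m}$ states.

### C.4 Leakage

Consider two inputs that differ by the insertion of a point into one slot, and fix a response sequence $y$. The summaries of all other slots have the same distribution under both inputs and are independent of this slot's marks. Condition on them. At most $t$ centers depend on the remaining slot.

For either input, let $Q$ be the conditional probability of $y$. Let $\tilde Q$ be the value it would have if this slot always used its sampled summary.

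**Comparing $Q$ with $\tilde Q$.** We first show that both summaries give the same centers except with probability $\xi=e^{-\Omega(m)}$.

If $n\le m$, Hoeffding's inequality gives $|C_0\setminus C_i|\le(1-p_i+\delta)m$ for all $i$, except with probability $Ne^{-2\delta^2m}$. Lemma 6(c) then shows that the centers agree.

If $n>m$, the centers agree unless the slot fails. At each count $n'<n_N$, the size of $C_{i(n')}$ is binomial with mean at most $p_{i(n')}\,n_{i(n')+1}=\alpha'm$. At larger counts, nothing is stored. So the slot fails with probability at most $n_Ne^{-2\delta^2m^2/n_N}=e^{-\Omega(m)}$.

Next, each affected center is always within $2n_N$ of its value under the void summary. For the sampled summary this follows from Lemma 6(b), and for the summary $(n;B,\dots,B)$ from $n\le m$. So the probabilities of $y$ given the marks, under either rule, all lie within a factor $e^{4t\epsilon'n_N}$ of one another. Hence

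$$|Q/\tilde Q-1|\le\xi\,(e^{4t\epsilon'n_N}-1)\le4t\epsilon'n_N\,\xi\,e^{4t\epsilon'n_N}.$$

Since $n_N=O(m)$ and $\xi$ does not depend on $\epsilon$, a sufficiently small $\epsilon_0$ makes this at most $\epsilon\,e^{-\Omega(m)}$.

**Comparing the Two Values of $\tilde Q$.** Give the common points the same marks under both inputs, and condition on these marks. Let $\tau$ be the mark of the new point. Consider an affected query, in whose window this slot has index $j$.

The insertion increases $n^j$ by $1$ and changes each $z_{\vec\imath}$ by at most $\mathbf 1[\tau>i_j]$. By Taylor's theorem and (7), the center changes by at most

$$\sum_{\vec\imath}\omega_{\vec\imath}\big(\mathbf 1[\tau>i_j]+c'-p_{i_j}\big)+O(1/m).$$

The weights are evaluated without the new point, so they do not depend on $\tau$. Since $\Pr[\tau>i]=p_i$, this bound has expectation $c'+O(1/m)$. It is also at most $4$ for large $m$.

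Let $V$ be the total absolute change in the affected centers. Then $0\le V\le4t$ and $\mathbb E_\tau V\le t(c'+O(1/m))$. The insertion multiplies the probability of $y$ by a factor between $\mathbb E_\tau e^{-\epsilon'V}$ and $\mathbb E_\tau e^{\epsilon'V}$. By the inequalities of Jensen and Hoeffding, the logarithm of this factor has absolute value at most $t\epsilon'(c'+O(1/m))+2t^2\epsilon'^2$.

These bounds are uniform, so they survive averaging over the common marks and the other slots. The leakage is therefore at most

$$t\epsilon'\big(c'+O(1/m)\big)+2t^2\epsilon'^2+\epsilon\,e^{-\Omega(m)} .$$

Since $c'<c(\alpha)+\eta$, this is at most $(c(\alpha)+\eta)t\epsilon$ once $\epsilon_0$ is small enough and $m_0$ is large enough. ∎

## Appendix D: Proof of Proposition 1

Take $t=T=1$ and $\delta>0$ with $(1+\delta)\alpha<2$. Define $\ell$, $L$, and $K$ as in Section 4.1, but now let $k=\lceil K/2\rceil$ and $n=m+k$. For large $m$ we have $2k\le n\le3k$. Use $n$ unlabeled positions, a prime $q\in(n,2n]$, and payloads in $\mathbb F_q^L$.

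A query is a tuple of affine maps $g_i$. Its statistic is the number of points $(i,x)$ with $g_i(x)=0$ minus the number of other points, clipped to $[-m,m]$.

Consider an $m$-faithful system of capacity $\alpha m$ with leakage at most $\lambda$. Give it the $n$ points with uniform payloads, and apply Lemma 4 for each resulting state. As in Appendix B.3, the label has more than $K$ elements with probability at most $q^{-m}$. So some fixed set $I^*$ of $2k$ positions contains the label with probability at least $2^{-n-1}$. Split $I^*$ into $k$-sets $Y^+$ and $Y^-$.

Ask the query $g_i(x)=\langle h_i,x-x_i\rangle+w_i$, with independent uniform $h_i$ and the following words.

- In world $+$, let $w_i=1$ on $Y^+$ and $w_i=0$ elsewhere.
- In world $-$, let $w_i=0$ on $Y^-$ and $w_i=1$ elsewhere.

The two words agree on $I^*$. Condition on a state and a piece whose label lies in $I^*$. By Lemma 5, the queries in both worlds are within distance $q^{-2}$ of a common distribution. Hence

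$$\Pr\nolimits_+[y\le0]+\Pr\nolimits_-[y>0]\ge2^{-n-1}(1-2q^{-2})\ge2^{-n-2}.$$

In world $s$, deleting the $k$ points of $Y^s$ leaves a light input with statistic $s\,m$. Faithfulness and the leakage bound thus bound the left side by $(2m+1)e^{\lambda k-\epsilon m}$. Since $n\le3k$ and $3\ln2<3$, we get $\lambda\ge\epsilon m/k-3$ for large $m$. Letting $m\to\infty$ and then $\delta\to0$ proves the first claim.

For the second claim, write $\sqrt{c(\alpha)}=(\alpha+1)/(\sqrt{2\alpha}+\sqrt{\alpha-1})$. The inequality $\sqrt{c(\alpha)}<\sqrt{2/\alpha}$ then reduces to $\alpha-1<\sqrt{2(\alpha-1)/\alpha}$. This is equivalent to $\alpha(\alpha-1)<2$, which holds for $1<\alpha<2$. ∎
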